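# Which link communities can be learned efficiently? A dichotomy for the stochastic shape model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link communities group the pairs of nodes that share a connection probability. In the stochastic shape model they are arbitrary regions of the unit square on which the graphon is constant. When every horizontal line crosses boundedly many boundaries, the minimax rate is $1/n$ up to a logarithm. Oracle inequalities for block models only give $n^{-2/3}$, and spectral methods give $n^{-1/2}$. We show that the cost of efficient computation is governed by one combinatorial invariant of the shapes, their *star number* $\kappa$. A single polynomial-time estimator attains the rate $\kappa/n$ up to logarithms. It needs no tuning, no monotonicity and no identifiability of the latent positions. Under the planted clique conjecture, this dependence on $\kappa$ is optimal up to $\kappa=\sqrt n$. A dichotomy follows for each fixed model with worst-case latent positions: the best polynomial-time exponent is $1$ if the star number is finite and $1/2$ if it is infinite. With uniform latent positions, the exponent is $1$ for all shapes bounded by finitely many monotone arcs without cusps.

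## 1 Introduction

This paper determines when link communities of general shape can be estimated from one network both efficiently and at essentially the optimal rate. Verdeyme and Olhede (2024) proposed to describe a network by a graphon that is constant on a few regions, and called this the stochastic shape model. A region need not be a product of node sets, so a network can have two link communities and no node communities at all. Their rates for this model, however, concern regions made of the tiles of a block model. Their estimator, like its implementation by Song and Olhede (2026), merges the tiles of a network histogram (Olhede and Wolfe, 2014).

Tiles are costly once a boundary is oblique or curved. A fit with $k$ blocks then has squared bias of order $1/k$. The bounds for least squares (Gao et al., 2015; Klopp et al., 2017) therefore give $n^{-2/3}$, and they require exhaustive search. Singular value thresholding (Chatterjee, 2015; Xu, 2018) is efficient and gives $n^{-1/2}$. So does total variation denoising, up to logarithms and under conditions on the degrees (Madrid Padilla and Chen, 2018). Luo and Gao (2024) give low-degree evidence that graphon estimation has computational barriers.

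Faster efficient methods are known under order restrictions. Rates close to $1/n$ were obtained for noisy sorting by Braverman and Mossel (2008) and Mao et al. (2018). In the work closest to ours, Graf et al. (2024) obtain them for permuted bi-isotonic matrices with finitely many values. Janssen and Smith (2022) and Janssen et al. (2026) recover the node order beyond square-root accuracy for graphons that decrease away from the diagonal and vanish past a boundary. All these methods sort the nodes. For a shape as simple as an annulus, the rows are not monotone and the latent order is not identifiable.

We show that neither property is needed. The only obstruction is a pattern that we call a star: a submatrix that is constant except along its diagonal. Our estimator pays one factor of the size of the largest star. Conversely, any model with arbitrarily large stars can conceal planted cliques. The star number is borrowed from active learning (Hanneke and Yang, 2015), where it governs the number of labels required. Here it governs the gap between statistical and computational rates.

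Section 2 states the assumptions and main results. Section 3 constructs the estimator and discusses its rate. Section 4 draws the consequences for link communities. Proofs are in the appendices.

## 2 Modelling assumptions and main results

### 2.1 Latent variable models

We observe a symmetric adjacency matrix $A$ with zero diagonal and independent entries $A_{ij}\sim\operatorname{Bernoulli}(\theta_{ij})$ for $1\le i<j\le n$. Here $\theta_{ij}=f(\xi_i,\xi_j)$, for a symmetric function $f:[0,1]^2\to[0,1]$ and unobserved positions $\xi_i$. As in Gao et al. (2015), the positions are arbitrary unless stated otherwise. The risk of an estimator is
$$
R(\hat\theta,\theta)=\mathbb E\Big\{\frac1{n^2}\sum_{i,j\in[n]}(\hat\theta_{ij}-\theta_{ij})^2\Big\}.
$$
The diagonal contributes at most $1/n$. Estimators may be randomized. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $C$ for absolute constants.

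### 2.2 The stochastic shape model

The graphon $f$ is a *stochastic shape model* if it takes a finite number $s$ of values, called levels. Its level sets are the shapes.

**Definition 2.1 (Crossing number and star number).** The *crossing number* of $f$ is the least $q$ such that every section $f(x,\cdot)$ changes value at most $q$ times. A *star* of size $k$ consists of a real number $c$ and points $x_1,\dots,x_k,y_1,\dots,y_k$ such that
$$
f(x_a,y_a)\ne c\quad\text{for all }a,\qquad f(x_a,y_b)=c\quad\text{for all }a\ne b .
$$
The *star number* $\kappa(f)$ is the supremum of the sizes of stars.

Stars of a matrix are defined in the same way. For $q,\kappa\ge1$ and $0<\Delta\le1$, let $\Theta(q,\Delta,\kappa)$ be the set of symmetric $\theta\in[0,1]^{n\times n}$ such that:

- in some ordering of the nodes, every row changes value at most $q$ times;
- distinct values of $\theta$ differ by at least $\Delta$, so that $s\le2/\Delta$;
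- the star number of $\theta$ is at most $\kappa$.

Sampling a matrix from $f$ increases neither the crossing number nor the star number. Our main result is the following.

**Theorem 2.1.** *There is a polynomial-time estimator $\hat\theta$, whose only input is $A$, such that for all $n\ge2$ and all $q,\Delta,\kappa$,*
$$
\sup_{\theta\in\Theta(q,\Delta,\kappa)}R(\hat\theta,\theta)\le C\,\frac{q^3}{\Delta^5}\,\frac{\kappa\log^{12}n}{n}.
$$

Our hardness results, and only these, rest on a standard hypothesis. Its detection version is used by Berthet and Rigollet (2013) and, for general constant densities, by Hajek et al. (2015).

**Planted clique conjecture.** Fix $p_0\in(0,1/2]$ and $\gamma\in(0,1/2)$. No randomized polynomial-time algorithm recovers, with probability tending to one, a clique planted on $\lceil n_0^{1/2-\gamma}\rceil$ uniformly chosen vertices of $G(n_0,p_0)$.

**Theorem 2.2 (Dichotomy).** *Let $f$ be any stochastic shape model with finite crossing number and rational levels in $(0,1)$. Consider the largest risk over $\xi\in[0,1]^n$. Without a computational constraint it can be made $O(\log n/n)$. Moreover:*

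1. *If $\kappa(f)<\infty$, the estimator of Theorem 2.1 attains $O(\log^{12}n/n)$.*
2. *If $\kappa(f)=\infty$, singular value thresholding attains $O(n^{-1/2})$. Under the planted clique conjecture, no polynomial-time estimator attains $O(n^{-1/2-\eta})$ for any $\eta>0$, even if it is designed for $f$.*

Random positions see only small stars, unless two boundaries come very close to each other.

**Definition 2.2 (Regular shapes).** A stochastic shape model is *regular* if it is constant on each connected component of the complement of finitely many simple arcs that satisfy two conditions.

1. Both coordinates are monotone along each arc, and each arc meets the diagonal in finitely many points.
2. Let $V$ be the set of endpoints. For some $\omega>0$, we have $|z-z'|\ge\omega\operatorname{dist}(z,V)$ whenever $z$ and $z'$ lie on different arcs.

The second condition excludes cusps. It holds for smooth arcs that meet only at their endpoints, and there at nonzero angles.

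**Theorem 2.3.** *Let $f$ be regular, and let the $\xi_i$ be i.i.d. with a bounded density. The estimator of Theorem 2.1 has risk $O(\log^{13}n/n)$, where the expectation is over both $A$ and $\xi$.*

## 3 Estimation and performance

### 3.1 Methodology

Comparing two rows of $A$ on $m$ columns incurs noise of order $\sqrt m$. To do better than $\sqrt n$, we must discard the columns on which the rows being compared already agree. The estimator therefore maintains *windows* $(N,D)$. The sets $N$ partition the rows, and $D$ holds the columns that are still unresolved on $N$. It alternates between splitting the sets $N$ and pruning the sets $D$. A column $j$ that is pruned from a window yields a *cell* $N\times\{j\}$, on which the estimate will be constant.

Narrowing the columns in this way is the principle behind the sorting algorithms of Mao et al. (2018), Liu and Moitra (2020) and Graf et al. (2024). Their splitting and pruning rules rely on monotonicity. We instead split using the distance of Zhang et al. (2017) and the random shifts of Miller et al. (2013). We prune by reweighting columns until an operator norm is small, a device familiar from robust estimation (Diakonikolas et al., 2016).

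Set
$$
L=\lceil\log_2n\rceil,\qquad p=L^{-2},\qquad \epsilon_t=n2^{-t},\qquad b_t=\epsilon_t^2/L^{10}.
$$
One *run* begins by declaring each node independently to be a row, a column or a reference, each with probability $1/3$. There is initially one window, made of all rows and all columns. Phases $t=1,\dots,L$ then proceed as follows.

**Labelling.** Put each remaining column in a set $J$ independently with probability $p$. In each window, for $i,a\in N$ and each reference $z$, compute
$$
\phi_{iz}=\frac1p\sum_{j\in D\cap J}A_{ij}A_{zj},\qquad \hat d(i,a)=\max_z|\phi_{iz}-\phi_{az}| .
$$
Delete the columns in $J$. Each remaining row $a$ then draws an independent exponential variable $e_a$ of mean $\epsilon_t/(5L)$. The *label* of $i\in N$ is the row $a\in N$ that minimizes $\hat d(i,a)-e_a$, written as a string of $L$ bits.

**Splitting and pruning.** For $l=1,\dots,L$, perform one *step*:

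1. Split every $N$ according to the $l$th bit of the label. Each nonempty part inherits $D$.
2. Put each remaining row in a set $I$ independently with probability $p$.
3. In each window, let $\tilde A$ be the submatrix of $A$ on $(N\cap I)\times D$ with its column means subtracted. Let $\tau^2=20L(|N|+|D|)$. Minimize, to within an additive error of $1$,
$$
F(w)=\sum_{j\in D}w_j+\min_{\|B\|_{\rm op}\le\tau}\big\|\tilde A\operatorname{diag}(1-w)-B\big\|_F^2 \tag{1}
$$
over $w\in[0,1]^D$ with $\sum_jw_j\le b_{t+1}/2$.
4. Keep in $D$ the columns with $w_j\ge1/2$. For every other $j\in D$, record the cell $N\times\{j\}$.
5. Delete the rows in $I$.

The number of columns kept in a window is at most
$$
\min\{b_{t+1},\,2F(w)\}. \tag{2}
$$
Since $b_{L+1}<1$, none is kept at the end. Each pair of a surviving row $i$ and a surviving column $j$ thus lies in exactly one cell. The run estimates $\theta_{ij}$ by the average of $A$ over the surviving pairs of that cell.

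We make $L^2$ runs with independent randomness. Each pair $(i,j)$ takes its value from the first run in which $i$ survives as a row and $j$ as a column, or the value $0$ if there is no such run. Averaging the resulting matrix with its transpose gives $\hat\theta$.

The function (1) is convex, and its second term is a sum of $(\sigma-\tau)_+^2$ over singular values $\sigma$. The procedure therefore takes polynomial time.

### 3.2 Rates of convergence

*An upper bound for shapes with star number $\kappa$.* Throughout this paragraph, $\theta\in\Theta(q,\Delta,\kappa)$. The star number enters through one property, a form of the bound on disagreement regions of Hanneke and Yang (2015).

**Lemma 3.1.** *Suppose that each row of a submatrix of $\theta$ has at most $u$ entries different from a number $c$. Then these entries lie in at most $\kappa u$ columns. The same holds with rows and columns exchanged.*

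This limits the signal that can hide below the spectral noise level, which is what makes pruning safe.

**Lemma 3.2.** *Let $X$ be a submatrix of $\theta$ with its column means subtracted. For every decomposition $X=X_1+X_2$,*
$$
\|X\|_F^2\le Cq^2\Delta^{-3}L\,\big(\kappa\|X_1\|_{\rm op}^2+\|X_2\|_F^2\big).
$$

Pruning a window thus costs about $\kappa(|N|+|D|)$. It remains to keep the total size of the windows close to $n$, which would fail if similar rows were scattered over many windows. Random shifts prevent this, by a property also used by Miller et al. (2015).

**Lemma 3.3.** *Let labels be assigned from a pseudometric $\hat d$ with exponential shifts of mean $\mu$. A set of $\hat d$-diameter at most $\delta$ receives at most $e^{2\delta/\mu}$ distinct labels in expectation.*

*Two benchmarks.* The statistical difficulty of the problem is essentially unaffected by $\kappa$.

**Proposition 3.1.** *For $q,\kappa\ge2$ and $\Delta\le1/2$,*
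$$
\frac1{Cn}\le\inf_{\hat\theta}\sup_{\theta\in\Theta(q,\Delta,\kappa)}R(\hat\theta,\theta)\le\frac{Cq\log n}{n}.
$$
*On the same class, singular value thresholding has risk at most $C\sqrt{q/n}$.*

*A lower bound for polynomial-time estimators.* The factor $\kappa$ in Theorem 2.1 is nevertheless necessary.

**Theorem 3.1.** *Assume the planted clique conjecture. Fix $q\ge2$, $\Delta\le1/2$, $\eta>0$ and a rational $\alpha\in(0,1]$, and let $\kappa=\lceil n^\alpha\rceil$. No polynomial-time estimator satisfies*
$$
\sup_{\theta\in\Theta(q,\Delta,\kappa)}R(\hat\theta,\theta)=O\Big(n^{-\eta}\,\frac{\min(\kappa,\sqrt n)}{n}\Big).
$$

Together with Theorem 2.1 and Proposition 3.1, this identifies the polynomial-time rate as $\min(\kappa,\sqrt n)/n$ at the level of exponents.

## 4 Consequences for link communities

### 4.1 Recovering the shapes

If $s$ is known, one can finish with the merging step of Verdeyme and Olhede (2024). Apply $s$-means to the entries of $\hat\theta$, which dynamic programming solves exactly in one dimension. The result $\tilde\theta$ takes at most $s$ values and is at least as close to $\hat\theta$ as $\theta$ is. Hence $\|\tilde\theta-\theta\|_F\le2\|\hat\theta-\theta\|_F$.

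Match each value of $\tilde\theta$ to the nearest true level. A pair placed in the wrong community has squared error at least $\Delta^2/4$. In the setting of Theorem 2.3, the expected number of misclassified pairs is therefore $O(\log^{13}n)$ per node.

Merging the tiles of a coarse histogram cannot achieve this. Take $\theta_{ij}=\frac14+\frac12\mathbf 1\{i+j>n\}$. Rows $i$ and $a$ differ in $|i-a|$ entries, so any $m$ rows have a sum of squares about their mean of at least $(m^2-1)/24$. Every matrix with $k$ distinct rows thus has mean squared error at least $(1/k-k/n^2)/24$. The rates of Verdeyme and Olhede (2024) assume $k^2<n+s$. For fixed $s$, the error in that range is at least of order $n^{-1/2}$.

### 4.2 Which shapes are easy

Call an axis-parallel rectangle *nested* if any two sections of $f$ are pointwise comparable on it. Such a rectangle contains at most one diagonal point of a star with value above $c$, and at most one with value below $c$. If $k$ nested rectangles cover the square, then $\kappa(f)\le2k$.

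A band $\{|x-y|\le r\}$ and an annulus centred on the diagonal have such a finite cover, so they fall on the easy side of Theorem 2.2. A bi-isotonic matrix, placed as the off-diagonal block of a symmetric matrix, needs four rectangles. For separated levels we thus recover the exponent of Graf et al. (2024), although their method needs no gap and loses fewer logarithms.

The wedge $\{y/2<x<2y\}$ has arbitrarily large stars, at $x_a=y_a=4^{-a}$. It is hard for worst-case positions. It is also regular, and so easy for uniform positions.

## 5 Conclusion

Link communities with curved boundaries can be learned in polynomial time at nearly the rate of a block model with two blocks. Under the planted clique conjecture, the star number tells exactly which models of finite crossing number allow this for all latent positions.

The results concern exponents. We have not optimized the powers of $\log n$, $q$ and $1/\Delta$, and the constants of Section 3.1 are not meant for practical use. We leave open the optimal dependence on $\Delta$, which matters for sparse networks, and the exponent of a cusp under uniform positions.

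## Appendix A. Auxiliary results

**Proof of Lemma 3.1.** For each row, consider the set of columns in which it differs from $c$. Choose a minimal subfamily of these sets with the same union. Each member contains a column that belongs to no other member. These columns and the corresponding rows form a star, so there are at most $\kappa$ members. The transposed statement follows from the symmetry of $\theta$. ∎

**Proof of Lemma 3.2.** For a column $j$ of $X$, let $U_j=\{i:|X_{ij}|\ge\Delta/2\}$. Outside $U_j$, the entries $\theta_{ij}$ differ by less than $\Delta$, so they equal a single level $c_j$. If $U_j$ contains every row, put $c_j=-1$. In both cases
$$
U_j=\{i:\theta_{ij}\ne c_j\},\qquad \|X_{\cdot j}\|^2\le|U_j| .
$$
The inequality holds because $|X_{ij}|\le1$ and the mean minimizes the sum of squares.

Group the nonzero columns by $c_j$ and by the power of two $u$ with $u\le|U_j|<2u$. There are at most $CL/\Delta$ groups. Fix one. By Lemma 3.1, the union $U$ of its sets $U_j$ has at most $2\kappa u$ rows.

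List the rows of $X$ in the ordering that defines the crossing number. Cut the list into consecutive intervals of length $h=\lceil u/(2q+2)\rceil$, ignoring any remainder. At most $2\kappa u/h\le4\kappa(q+1)$ of these intervals lie inside $U$. Let $v_1,v_2,\dots$ be their normalized indicator vectors, which are orthonormal.

Each $U_j$ is a union of at most $q+1$ stretches on which column $j$ is constant. One stretch has length at least $\lceil u/(q+1)\rceil\ge2h-1$, and so contains one of the intervals. For the corresponding vector $v_l$,
$$
(v_l^\top X_{\cdot j})^2\ge\frac{h\Delta^2}{4}\ge\frac{\Delta^2}{16(q+1)}\|X_{\cdot j}\|^2 .
$$
Summing over the columns of the group gives
$$
\sum_j\|X_{\cdot j}\|^2\le\frac{16(q+1)}{\Delta^2}\sum_l\|v_l^\top X\|^2\le\frac{16(q+1)}{\Delta^2}\Big(8\kappa(q+1)\|X_1\|_{\rm op}^2+2\|X_2\|_F^2\Big).
$$
Summing over the groups completes the proof. ∎

**Proof of Lemma 3.3.** Fix a point $i$ of the set and a candidate label $a$. Condition on the other shifts, and put
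$$
x=\hat d(i,a)-\min_{a'\ne a}\{\hat d(i,a')-e_{a'}\}.
$$
Up to a null event, $a$ is the label of $i$ exactly when $e_a>x$. If $a$ is the label of any point of the set, the triangle inequality gives $e_a\ge x-2\delta$. For every real $x$,
$$
\mathbb P(e_a\ge x-2\delta)\le e^{2\delta/\mu}\,\mathbb P(e_a>x).
$$
Take expectations and sum over $a$. The probabilities on the right add up to one. ∎

## Appendix B. Estimation of stochastic shapes

### B.1 Proof of Theorem 2.1

The loss is at most one, so we may assume that $n$ exceeds an absolute constant. Parts (a)–(e) concern a single run.

Number the nodes, for the analysis only, in an ordering that defines the crossing number. Let $H_D(i,a)$ count the $j\in D$ with $\theta_{ij}\ne\theta_{aj}$, and let $H=H_{[n]}$. Every column changes value at most $q$ times, so
$$
\sum_{i<n}H(i,i+1)\le qn. \tag{3}
$$
Let $r_i$ be the $H$-distance from $i$ to the nearest reference, and put $\nu_t=\epsilon_t/L^2$. Let $S(N,j)$ be the sum of squares of $(\theta_{ij})_{i\in N}$ about their mean. This quantity can only decrease when $N$ shrinks.

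**(a) A good event.** Labelling reads only columns in $J$, and pruning reads only rows in $I$. Both sets are then deleted. Consequently, given the past, the entries between remaining columns and remaining rows or references are independent with their original laws.

Let $\Omega$ be the event that the following statements hold throughout the run.

- **(E1)** At the labelling of phase $t$, $|\hat d(i,a)-d(i,a)|\le\nu_t$, where $d(i,a)=\max_z|\sum_{j\in D}(\theta_{ij}-\theta_{aj})\theta_{zj}|$.
- **(E2)** All shifts of phase $t$ are at most $\epsilon_t$.
- **(E3)** At each pruning, the submatrix of $A-\theta$ on $(N\cap I)\times D$ has operator norm at most $\tau$.
- **(E4)** At each pruning, $S(N,j)\le L^4\{4S(N\cap I,j)+L^2\}$ for all $j\in D$.
- **(E5)** $\sum_ir_i\le2L^2qn$.

We bound the probability of each failure conditionally on the past.

For (E1), we have $|D|\le b_t$, by (2) when $t>1$ and because $n\le b_1$ when $t=1$. The statistic $\phi_{iz}$ is a sum over $j\in D$ of independent terms in $[0,1/p]$ with means $\theta_{ij}\theta_{zj}$. By Hoeffding's inequality, it deviates from its mean by more than $\nu_t/2$ with probability at most $2\exp\{-\nu_t^2p^2/(2b_t)\}=2e^{-L^2/2}$.

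For (E2), each shift exceeds $\epsilon_t$ with probability $e^{-5L}$.

For (E3), take $1/4$-nets of the two unit spheres. Hoeffding's inequality bounds the failure probability by $9^{|N|+|D|}e^{-\tau^2/2}\le n^{-5}$.

For (E4), note that a uniformly random pair in $N$ has expected squared difference $2S(N,j)/(|N|-1)$ in column $j$. Some matching of $N$ therefore has squared differences with sum $\Sigma\ge S(N,j)$. Let $\Sigma'$ be the part of this sum that comes from pairs inside $I$, so that $\Sigma'\le2S(N\cap I,j)$. If $p^2\Sigma\le L^2$, there is nothing to prove. Otherwise Chernoff's bound gives $\Sigma'\ge p^2\Sigma/2$, except with probability $e^{-L^2/8}$.

For (E5), cut $[n]$ into intervals of between $L^2$ and $2L^2$ nodes. Each contains a reference, except with probability $(2/3)^{L^2}$. If they all do, then (E5) follows from (3).

There are at most $Cn^2L^2$ such events, so $\mathbb P(\Omega^c)\le n^{-2}$. Write $\mathbb E_\Omega Y=\mathbb E[Y\mathbf 1_\Omega]$.

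**(b) The rows of a window are close.** Write $\sum_{j\in D}(\theta_{ij}-\theta_{aj})^2$ as the difference of the inner products of $\theta_{i\cdot}-\theta_{a\cdot}$ with $\theta_{i\cdot}$ and with $\theta_{a\cdot}$. Replacing these two rows by their nearest references gives the first of the inequalities
$$
\Delta^2H_D(i,a)\le2d(i,a)+r_i+r_a,\qquad d(i,a)\le H(i,a). \tag{4}
$$
The second holds because all entries lie in $[0,1]$.

Every row is a candidate for its own label. By (E2), it is therefore within $\hat d$-distance $\epsilon_t$ of its label in phase $t$. By (E1), two rows with the same label satisfy $d(i,a)\le3\epsilon_t$. At the end of a phase each window carries a single label, and windows only shrink afterwards. Hence on $\Omega$, throughout phase $t$,
$$
H_D(i,a)\le\Delta^{-2}(12\epsilon_t+r_i+r_a)\qquad\text{for all } i,a\in N. \tag{5}
$$
For $t=1$ this holds because $12\epsilon_1\ge n$.

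**(c) Close rows meet few windows.** Fix $t$. Group the nodes into *segments* according to the integer part of $\nu_t^{-1}\sum_{a<i}H(a,a+1)$. By (3), there are at most $2qn/\nu_t$ segments. On each segment, fewer than $\nu_t$ columns are nonconstant.

Fix a segment. For $k\le t$, let $\Lambda_k$ be the number of labels that its remaining rows receive in phase $k$, and put $\Lambda_0=1$. The segment meets at most $\Lambda_k$ windows during phase $k$ and at the start of the next.

Let $\Omega_k$ be the event that (E1) holds up to phase $k$. It is determined before the shifts of phase $k$ are drawn. On $\Omega_k$, (4) shows that the part of the segment in any one window has $\hat d$-diameter at most $\nu_t+\nu_k\le2\nu_k$. Lemma 3.3 with $\mu=\epsilon_k/(5L)$ gives
$$
\mathbb E[\Lambda_k\mathbf 1_{\Omega_k}]\le e^{20/L}\,\mathbb E[\Lambda_{k-1}\mathbf 1_{\Omega_{k-1}}].
$$
Thus $\mathbb E_\Omega\Lambda_t\le e^{20}$. If $g(N)$ denotes the number of segments that meet $N$, then at every step of phase $t$,
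$$
\mathbb E_\Omega\sum_Ng(N)\le CqL^2n/\epsilon_t. \tag{6}
$$

**(d) The value of the convex program.** Work on $\Omega$, in a window that is pruned in phase $t$. Let $X$ be the column-centred submatrix of $\theta$ on $(N\cap I)\times D$. Centring is an orthogonal projection, so (E3) gives $\|\tilde A-X\|_{\rm op}\le\tau$. Hence, for every $w\in[0,1]^D$,
$$
F(w)\le\sum_jw_j+\|X\operatorname{diag}(1-w)\|_F^2. \tag{7}
$$
Write $\hat F$ for the value attained by the algorithm.

Let $a\in N$ minimize $r_a$. Call $i\in N$ *ordinary* if $r_i\le\epsilon_t$. By (5), $H_D(i,a)$ is at most $14\epsilon_t/\Delta^2$ for ordinary rows and at most $14r_i/\Delta^2$ for the others. Let $D^*$ be the set of columns of $D$ in which some ordinary row differs from row $a$. Then
$$
|D^*|\le28\kappa\epsilon_t/\Delta^3,\qquad |D^*|\le15\epsilon_t\,g(N)/\Delta^2. \tag{8}
$$
For the first bound, split $D$ according to the level $\theta_{aj}$ and apply Lemma 3.1 to each of the at most $2/\Delta$ parts. For the second, choose one ordinary row of $N$ from each segment that has one. A column of $D^*$ either separates a chosen row from $a$ or is nonconstant on one of these segments.

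Call the phase *early* if $\epsilon_t\ge224\kappa L^{10}/\Delta^3$, and *late* otherwise.

In an early phase, the first bound in (8) gives $|D^*|\le b_{t+1}/2$, so the indicator of $D^*$ is feasible. Outside $D^*$, only rows that are not ordinary differ from row $a$. By (7),
$$
\hat F\le1+|D^*|+14\Delta^{-2}\sum_{i\in N}r_i .
$$
There are at most $n$ windows. The second bound in (8), together with (6) and (E5), gives at every early step
$$
\mathbb E_\Omega\sum_N\hat F\le Cq\Delta^{-2}L^2n. \tag{9}
$$
This bound does not involve $\kappa$.

At a late step, (5) and (E5) give
$$
\sum_N\sum_{j\in D}S(N,j)\le\sum_N\sum_{i\in N}H_D(i,a)\le Cq\Delta^{-5}\kappa L^{10}n. \tag{10}
$$
Taking $w=0$ in (7) shows that $\sum_N\hat F$ satisfies the same bound.

Let $M=\sum_N|D|$ just before the pruning of a step. At the first step $M\le2n$. Afterwards, each window has at most two children, so by (2), $M$ is at most four times the value of $\sum_N\hat F$ at the preceding step. Early phases precede late ones. Therefore $\mathbb E_\Omega M$ satisfies the bound in (9) at early steps and the bound in (10) at late steps.

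**(e) The error of a run.** The final averages use entries that have not been read. Given everything else, the expected squared error on the surviving part of a cell $N\times\{j\}$ is at most $S(N,j)+1$. Call this the *cost* of the cell. A step creates at most $M$ cells. By (10), the expected cost of a late step on $\Omega$ is at most $Cq\Delta^{-5}\kappa L^{10}n$.

Now consider a window at an early step, and let $T=\{j:w_j<1/2\}$ be the set of pruned columns. By (1) and (E3), $X\operatorname{diag}(1-w)$ is within Frobenius distance $\hat F^{1/2}$ of a matrix of operator norm at most $2\tau$. Restrict to $T$ and divide each column by $1-w_j>1/2$. This gives
$$
X_T=X_1+X_2,\qquad\|X_1\|_{\rm op}\le4\tau,\qquad\|X_2\|_F^2\le4\hat F .
$$
Since $\|X_T\|_F^2=\sum_{j\in T}S(N\cap I,j)$, Lemma 3.2 and (E4) yield
$$
\sum_{j\in T}\{S(N,j)+1\}\le Cq^2\Delta^{-3}L^5(\kappa\tau^2+\hat F)+2L^6|D| .
$$
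Sum over the windows, using $\sum_N\tau^2\le20L(n+M)$ and (9). The expected cost of an early step on $\Omega$ is at most $Cq^3\Delta^{-5}\kappa L^8n$.

There are $L^2$ steps, and $\Omega^c$ contributes at most $n^2\,\mathbb P(\Omega^c)\le1$. The expected total squared error of a run on its surviving pairs is therefore at most
$$
Cq^3\Delta^{-5}\kappa L^{12}n. \tag{11}
$$

**(f) Combining the runs.** An ordered pair of distinct nodes survives a run with probability $\pi=\frac19(1-p)^{L^2+L}\ge1/144$. Survival is independent of $A$ and of the other runs. The $k$th run therefore contributes at most $(1-\pi)^{k-1}$ times (11). The diagonal and the pairs that never survive contribute at most $n+n^2(1-\pi)^{L^2}\le2n$. Symmetrizing does not increase the error. Summing over $k$ and dividing by $n^2$ proves the theorem. ∎

### B.2 Proof of Theorem 2.3

Monotone arcs have zero area, and they meet the diagonal in finitely many points. Almost surely, then, no point $(\xi_i,\xi_j)$ lies on an arc. An axis-parallel line meets a monotone arc in a connected set. Hence the crossing number of $\theta$ is at most the number of arcs.

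Except with probability $O(1/n)$, no $\xi_i$ is within $n^{-2}$ of a coordinate of a point of $V$. Consider the maximal closed dyadic squares $Q$ with $\operatorname{diam}Q\le(\omega/2)\operatorname{dist}(Q,V)$. There are $O(1)$ of them of each size, so $O(\log n)$ of them cover all the points $(\xi_i,\xi_j)$. Each contains no endpoint and, by Definition 2.2, meets at most one arc.

A monotone arc with no endpoint in $Q$ divides the rest of $Q$ into at most two connected parts. One part is preserved by moving left within $Q$, the other by moving right, and $f$ is constant on each. Suppose that two diagonal points $(x_a,y_a)$ and $(x_b,y_b)$ of a star of $\theta$ lie in $Q$, with $x_a\le x_b$. They must then lie in one part, with both $(x_a,y_b)$ and $(x_b,y_a)$ in the other. This is impossible, because $(x_a,y_b)$ is to the left of $(x_b,y_b)$ and $(x_b,y_a)$ is to the right of $(x_a,y_a)$.

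Each square therefore holds at most one diagonal point, and $\theta$ has star number $O(\log n)$. Apply Theorem 2.1 conditionally on $\xi$. The exceptional event adds $O(1/n)$ to the risk. ∎

## Appendix C. Lower bounds and the dichotomy

**Proof of Proposition 3.1.** For the lower bound, let $\theta_{1j}=\theta_{j1}$ be $1/4$ or $3/4$ with equal probability, independently for $j>1$. Let all other entries be $1/4$. These matrices lie in $\Theta(2,1/2,2)$. Each random entry is observed through one Bernoulli variable, so its posterior variance is a positive constant.

For the upper bound, round the entries of each matrix of the class to multiples of $1/n$. An ordering, together with the change points and values of each row, determines the result. There are thus at most $n!\,(n+1)^{(2q+1)n}$ rounded matrices. Under bounded independent noise, least squares over a finite set $\mathcal C$ has expected squared error at most a constant times the approximation error plus $\log|\mathcal C|$. This gives $Cq\log n/n$.

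Singular value thresholding satisfies
$$
\mathbb E\|\hat\theta-\theta\|_F^2\le C\min_{k\ge1}\Big\{kn+\sum_{l>k}\sigma_l(\theta)^2\Big\}
$$
(Xu, 2018). By (3), the rows fall into at most $k+1$ segments of $H$-diameter at most $qn/k$. Replacing the rows of each segment by one of them gives a matrix of rank at most $k+1$, with squared error at most $qn^2/k$. Take $k=\lceil\sqrt{qn}\rceil$. ∎

Both hardness results follow from one reduction. Fix symmetric $2\times2$ matrices $P,Q$ with rational entries in $(0,1)$ and $P_{12}\ne Q_{12}$. Fix rationals $\alpha\in(0,1/2]$ and $\gamma\in(0,1/2)$. For even $n$, put $k=\lfloor n^\alpha\rfloor$ and $m=\lceil(n/2)^{1/2-\gamma}\rceil$.

A *planted matrix* is obtained by giving each node a side $\sigma_i\in\{1,2\}$ and choosing $k$ disjoint groups of $m$ nodes. For $i\ne j$, its entry is $P_{\sigma_i\sigma_j}$ if $i$ and $j$ share a group, and $Q_{\sigma_i\sigma_j}$ otherwise. Planted partitions are also the hard instances of Luo and Gao (2024).

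**Lemma C.1.** *Under the planted clique conjecture, no polynomial-time estimator satisfies $\mathbb E\sum_{i\ne j}(\hat\theta_{ij}-\theta_{ij})^2=o(km^2)$ uniformly over planted matrices.*

*Proof.* Suppose that one does. Choose a rational $p_0>0$ with $p_0\le\min_{u,v}\min(Q_{uv},1-Q_{uv})$. We are given $G(n/2,p_0)$ with a planted $m$-clique $K$.

Add $n/2$ new vertices and place $k-1$ disjoint $m$-cliques on them. This is possible because $km=o(n)$. Join every other pair that involves a new vertex independently with probability $p_0$. Relabel the vertices uniformly at random, and call the result $G$. Draw independent uniform sides.

For a pair with sides $u,v$, let $A_{ij}$ be Bernoulli with parameter $P_{uv}$ if the pair is an edge of $G$. Otherwise use the parameter $(Q_{uv}-p_0P_{uv})/(1-p_0)$, which lies in $[0,1]$. Given the cliques and the sides, the entries of $A$ are independent and their means form a planted matrix. Apply the estimator to $A$.

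After relabelling, the $k$ cliques are exchangeable. The expected squared error in the rows of $K$ is therefore $o(m^2)$. With probability tending to one, each side contains at least $m/3$ nodes of $K$, and some $i\in K$ of side 1 has squared error $o(m)$ in its row.

Let $K'$ be the part of $K$ on side 2. Let $B$ be the set of nodes $j$ of side 2 for which $\hat\theta_{ij}$ is closer to $P_{12}$ than to $Q_{12}$. Then $|B\triangle K'|=o(m)$. In $G$, every node of $K$ is adjacent to all but $o(m)$ nodes of $B$. By Hoeffding's inequality and a union bound, every other node has at most $(p_0+o(1))|K'|$ neighbours in $K'$, with probability tending to one. Hence $K$ is exactly the set of nodes with more than $(1+p_0)|B|/2$ neighbours in $B$.

Try every $i$, and return a resulting set that is an $m$-clique of the input graph. With probability tending to one, $K$ is the only such clique. This contradicts the conjecture. ∎

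Since $km^2/n^2\asymp n^{\alpha-1-2\gamma}$ and $\gamma$ is arbitrary, the lemma excludes risk $O(n^{\alpha-1-\eta})$ for every $\eta>0$.

**Proof of Theorem 3.1.** The classes increase with $\kappa$, so we may assume $\alpha\le1/2$. Take all entries of $P$ equal to $3/4$ and all entries of $Q$ equal to $1/4$. On the diagonal, put $3/4$ for the members of groups and $1/4$ for the other nodes.

Listing each group consecutively gives crossing number at most 2. A star with $c=1/4$ has at most one diagonal entry in each group. A star with $c=3/4$ has size at most 2, since otherwise all its rows and columns would lie in one group. For large $n$, the planted matrices thus belong to $\Theta(2,1/2,\kappa)$, and Lemma C.1 applies. ∎

**Proof of Theorem 2.2.** Every matrix sampled from $f$ lies in $\Theta(q,\Delta,\min\{\kappa(f),n\})$, where $q$ and $\Delta$ depend only on $f$. All the upper bounds follow from Theorem 2.1 and Proposition 3.1.

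Suppose that $\kappa(f)=\infty$. Given a star, colour each index $a$ by
$$
\big(f(x_a,x_a),\,f(x_a,y_a),\,f(y_a,y_a)\big),
$$
and each pair $\{a,b\}$ by $\big(f(x_a,x_b),f(y_a,y_b)\big)$. The colour of a pair is well defined because $f$ is symmetric.

There are finitely many colours and finitely many possible backgrounds $c$. By Ramsey's theorem, one choice of background, index colour and pair colour occurs in monochromatic stars of every size. Let $(P_{11},P_{12},P_{22})$ be this index colour, let $(Q_{11},Q_{22})$ be this pair colour, and let $Q_{12}=c$. By the definition of a star, $P_{12}\ne Q_{12}$.

Take any planted matrix for $P$ and $Q$, and such a star of size $n$. Give a separate index $a$ to each group and to each node outside the groups. Place a node of index $a$ at $x_a$ if its side is 1, and at $y_a$ if its side is 2. Then $f(\xi_i,\xi_j)$ agrees with the planted matrix for all $i\ne j$. Lemma C.1 with $\alpha=1/2$ completes the proof. ∎

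## References

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Braverman, M. and Mossel, E. (2008). Noisy sorting without resampling. *SODA*.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Annals of Statistics*, 43.

Graf, M., Carpentier, A. and Verzelen, N. (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. *COLT*.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

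Janssen, J., Lin, N. and Smith, A. (2026). Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172.

Janssen, J. and Smith, A. (2022). Reconstruction of line-embeddings of graphons. *Electronic Journal of Statistics*, 16.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Annals of Statistics*, 45.

Liu, A. and Moitra, A. (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 52.

Madrid Padilla, O. H. and Chen, Y. (2018). Graphon estimation via nearest neighbor algorithm and 2D fused lasso denoising. arXiv:1805.07042.

Mao, C., Weed, J. and Rigollet, P. (2018). Minimax rates and efficient algorithms for noisy sorting. *ALT*.

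Miller, G. L., Peng, R., Vladu, A. and Xu, S. C. (2015). Improved parallel algorithms for spanners and hopsets. *SPAA*.

Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.

Olhede, S. C. and Wolfe, P. J. (2014). Network histograms and universality of blockmodel approximation. *PNAS*, 111.

Song, Y. and Olhede, S. C. (2026). nethist: An R package for nonparametric graphon estimation via network histograms. arXiv:2609.01937.

Verdeyme, A. and Olhede, S. C. (2024). Hybrid of node and link communities for graphon estimation. arXiv:2401.05088.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104.
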